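# Turing Computation with Recurrent Networks of Optimal Size

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many units a first-order recurrent network needs in order to simulate a Turing machine at a prescribed speed. For a machine with $n_q$ states and $n_s$ symbols, Carmantini, beim Graben, Desroches and Rodrigues use about $2n_qn_s^2$ units, and Chung and Siegelmann about $n_qn_s$, both with three stages per machine step. We show that $O(\sqrt{n_qn_s})$ Heaviside and ramp units suffice with two updates per step, and that this is optimal even for real weights. More generally, the optimal size with $d$ updates per step is $\Theta(\sqrt{n_qn_s/d})$ whenever $2\le d\le(n_qn_s)^{1-\varepsilon}$, for fixed $\varepsilon>0$. With one update per step it is $(n_qn_s)^{1/2+o(1)}$, and $\Theta(\sqrt{n_q})$ for a fixed alphabet. For networks of bounded size, the optimal number of updates per step is $\Theta(n_qn_s\log(n_qn_s))$.

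## 1 Introduction

This paper concerns the size of the Recurrent Artificial Neural Networks (R-ANNs) that simulate a given Turing machine step by step. Following Siegelmann and Sontag [2], Carmantini et al. [1] built a three-layer network of Heaviside and ramp units which simulates any machine with $n_q$ states and $n_s$ symbols using $2n_qn_s^2+n_qn_s+n_s+3$ units. Chung and Siegelmann [3] later obtained $n_qn_s+2n_s+\lceil\log_2n_q\rceil+5$ saturated-linear units, with three updates per step. Mali et al. [4] report $n_q+n_s+1$ units, but with second-order connections. Small universal networks [5] and iterated networks of constant width [6] are also known. There the number of elementary updates per step grows with the simulated machine.

We treat size and speed together, and prove upper and lower bounds that match. Writing $n=n_qn_s$, a network of $N$ units that takes $d$ updates per step needs $dN^2=\Omega(n)$. This is attained up to a constant factor for $2\le d\le n^{1-\varepsilon}$, and up to a factor $n^{o(1)}$ for $d=1$. The full statement is in Section 3.6.

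The closest precedent is the theory of threshold networks for finite automata [7], where square-root bounds for binary inputs are due to Horne and Hush [8] and to Indyk [5]. Our results add an unbounded tape, arbitrary alphabets, the dependence on speed, and a lower bound valid for analog units. Several tools are borrowed. Addressing a table by rows and columns is standard in circuit synthesis and memorization [8, 9]. Packing many entries into one weight is the bit extraction technique of [10, 11]. The disjoint lines in Section 3.3.3 come from Reed–Muller batch codes [14], and the lower bound uses the sign counting methods of [10, 12].

## 2 Methods

We first fix the machine and network models. We then describe a few operations that cost one update each, and show how to turn a sequence of them into a recurrent network.

We write $[k]=\{0,\dots,k-1\}$, and $\mathbf 1[E]$ for the indicator of a condition $E$. Logarithms are in base 2 unless indicated, and implied constants are absolute unless stated otherwise.

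### 2.1 Turing machines and Gödel codes

A machine has states $[n_q]$ and symbols $[n_s]$, with $n_q,n_s\ge2$ and blank symbol $0$. We put $n=n_qn_s$. The transition table assigns to each pair $(q,a)$ an instruction $\delta(q,a)=(q',b,D)$: enter state $q'$, write $b$, and move left if $D=0$ or right if $D=1$. There are $(2n)^n$ tables. Halting instructions are added in Section 3.4.

A configuration $c$ consists of a state $q$ and a tape $(a_k)_{k\in\mathbb Z}$ with finitely many non-blank cells, the head scanning $a=a_0$. Its left and right *tails* are
$$X_0=\sum_{k\ge1}a_{-k}n_s^{-k},\qquad X_1=\sum_{k\ge1}a_kn_s^{-k},$$
both in $[0,1)$. As in [1], which follows Moore [17], its Gödel code is
$$\psi(c)=(\psi_x,\psi_y)=\Big(\frac{q+X_0}{n_q},\ \frac{a+X_1}{n_s}\Big).$$
The map $\psi$ is injective. The next configuration $\Phi(c)$ has state $q'$ and
$$a'=\lfloor n_sX_D\rfloor,\qquad X'_D=n_sX_D-a',\qquad X'_{1-D}=\frac{b+X_{1-D}}{n_s}.\tag{1}$$

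### 2.2 Size and delay

An R-ANN with $N$ units evolves synchronously by
$$x(t+1)=\varphi(Wx(t)+\beta),\qquad x(t)\in\mathbb R^N.$$
Each coordinate of $\varphi$ is either the Heaviside function $H(y)=\mathbf 1[y\ge0]$ or the ramp $R(y)=\max(y,0)$. Biases are not counted as a unit.

A *code* is any map $\rho$ from configurations to $\mathbb R^N$. A network *simulates a machine with delay $d$* under $\rho$ if there are an affine read-out $\pi:\mathbb R^N\to\mathbb R^2$ and an offset $\lambda\in\{0,1\}$ such that
$$x(0)=\rho(c)\quad\Longrightarrow\quad\pi\big(x(dt+\lambda)\big)=\psi(\Phi^t(c))\qquad\text{for all $c$ and all $t\ge0$.}$$
Let $U_d=U_d(n_q,n_s)$ be the least $N$ for which there is a code under which every machine with $n_q$ states and $n_s$ symbols is simulated with delay $d$ by some network of $N$ units.

The weights, unit types and read-out may depend on $\delta$, but the code may not. Some such restriction is needed, since otherwise $\rho(c)$ could list all the instructions that the machine will execute. The network of [1] fits this definition with $d=3$, once two relay units carry the configuration past its middle layer. All our constructions have rational weights, and those with $d\ge2$ have $\lambda=0$.

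### 2.3 Layers

A *layer of width $w$* is a map $v\mapsto C\varphi(Av+\beta)$ with $w$ units. We call the coordinates of $v$ *registers*. In each construction the registers stay in a bounded set, and $B$ denotes a sufficiently large constant, which may depend on the machine.

Layers can be preceded by affine maps, run side by side, and combined linearly, and their widths then add. An affine function $f$ of the registers is the layer $R(f+B)-BH(0)$. In particular, a register can be copied with width 2. We use three further operations.

**Gating.** Let $g$ be an affine function of the registers with values in $\{0,1\}$, and let $G$ be a layer. Subtracting $B(1-g)$ from the input of every unit of $G$ gives a layer of the same width that computes $gG$. This works because both activations vanish on negative inputs.

**Thermometers.** The vector
$$\theta_K(y)=\big(H(y-1),\dots,H(y-K+1)\big)$$
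is a layer of width $K-1$, and depends only on $\lfloor y\rfloor$. For $0\le y<K$, its entries sum to $\lfloor y\rfloor$. Taking consecutive differences shows that every function of $\lfloor y\rfloor$ is then an affine function of $\theta_K(y)$.

**Look-up.** Let $T:[K]\times[J]\to\mathbb Q$ be a table. Suppose that the thermometer $\theta_K(i)$ of a row $i$ and the number $j$ of a column are affine in the registers. Put $\Delta_k(i)=T(i,k)-T(i,k-1)$, with $T(i,-1)=0$. This is affine in the registers. For $B\ge\max|\Delta_k(i)|$,
$$T(i,j)=\sum_{k\in[J]}\Big(R\big(B(2j-2k+1)+\Delta_k(i)\big)-R\big(B(2j-2k+1)\big)\Big).\tag{2}$$
Indeed, both arguments in the $k$-th term are nonnegative if $k\le j$, and nonpositive if $k>j$. The term therefore equals $\Delta_k(i)\mathbf 1[k\le j]$. Thus a layer of width $2J$ reads a table with $KJ$ entries. Table entries that are never addressed are filled arbitrarily.

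### 2.4 Programs

A *program* is a list of layers $G_1,\dots,G_p$ on a common set of registers, where $G_k$ is applied $d_k\ge1$ times in succession. Its *length* is $d=\sum_k d_k$. We now build a network that runs the program repeatedly, and whose size does not depend on the $d_k$.

Put $t_0=0$ and $t_k=d_1+\dots+d_k$. Add a clock register $\tau\in[d]$, initially $0$, and flags $g_k=\mathbf 1[t_{k-1}\le\tau<t_k]$. With $h_k=H(\tau+1-t_k)$ for $0\le k\le p$, the layer
$$\tau\leftarrow R(\tau+1)-d\,h_p,\qquad g_k\leftarrow h_{k-1}-h_k+\mathbf 1[k=1]\,h_p$$
advances the clock modulo $d$ and maintains the flags. Update the other registers by the gated sum $\sum_kg_kG_k$. Together these form a single layer $v\mapsto C\varphi(Av+\beta)$, whose $d$-th iterate executes the program and resets the clock.

Now take the network
$$y(t+1)=\varphi\big(A(Cy(t)+u(t))+\beta\big),\qquad u(t+1)=R(0)=0,$$
started at $y(0)=0$, $u(0)=v$. By induction, $Cy(t)+u(t)$ is the $t$-th iterate of the layer at $v$. Hence a program with $k$ registers and $p$ layers of total width $w$ runs once every $d$ updates on a network of
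$$w+k+O(p)\tag{3}$$
units. Appending a repeated copying layer increases the length to any desired value, at a cost of $O(k)$ further units.

## 3 Turing machines to R-ANNs

By (3), it is enough to give programs that perform one machine step. In each program below, the widths and the initial register values are independent of $\delta$, so the resulting networks share a code.

### 3.1 Delay two

#### 3.1.1 General machines

Let $K=\lceil\sqrt n\rceil$, and call $z=n_sq+a\in[n]$ the *address* of a configuration. We represent the configuration by the registers
$$q,\quad a,\quad X_0,\quad X_1,\quad\theta_K(z/K).$$
Write $z=Ki+j$ with $i,j\in[K]$. The thermometer of $i$ is stored, and both $j$ and $\psi(c)$ are linear in the registers.

The first layer obtains $q'$, $b$ and $D$ by three look-ups (2). It also copies the tails and, using two thermometers, computes
$$u_\sigma=\lfloor n_sX_\sigma/K\rfloor\in[K],\qquad\sigma=0,1.$$

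For the second layer, suppose that $D=\sigma$. Since $0\le n_sX_\sigma-Ku_\sigma<K$, one thermometer gives
$$a'=Ku_\sigma+\lfloor n_sX_\sigma-Ku_\sigma\rfloor.$$
By (1), the new tails are linear combinations of $a'$ and affine functions of the registers. The new address is $z'=\lfloor n_sq'+n_sX_\sigma\rfloor$, so
$$\theta_K(z'/K)=\theta_K\big((n_sq'+n_sX_\sigma)/K\big).$$
This thermometer can be computed at the same time as $a'$. For each $\sigma$, a layer of width $O(K)$ thus produces all the new registers. We gate it by $\mathbf 1[D=\sigma]$ and add the two branches. By (3), with padding for larger $d$,
$$U_d=O(\sqrt n)\qquad\text{for all }d\ge2.\tag{4}$$

#### 3.1.2 Small machines

A variant has smaller constants. It consists of two groups of units, each receiving input only from the other.

The *configuration group* receives $q',b,D,X_0,X_1$. For $\sigma=0,1$, its units are
$$\begin{aligned}
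s_k&=H(q'-k)&&(1\le k<n_q),\\
e_{\sigma,k}&=H\big(n_sX_\sigma-k-n_s\mathbf 1[D\ne\sigma]\big)&&(1\le k<n_s),\\
p_\sigma&=R\big(n_sX_\sigma-n_s\mathbf 1[D\ne\sigma]\big),\\
r_\sigma&=R\big((b+X_\sigma)/n_s-\mathbf 1[D=\sigma]\big).
\end{aligned}$$
By (1), the new state has thermometer $(s_k)$, the new scanned symbol has thermometer $(e_{0,k}+e_{1,k})$, and the new tails are $p_\sigma+r_\sigma-\sum_ke_{\sigma,k}$.

The *instruction group* receives a configuration in this form. Two ramps copy the tails. For each of the three components $T$ of $\delta$ and each $k\in[n_s]$, there is a unit
$$R\big(T(q,k)-B\,\mathbf 1[a\ne k]\big).$$
Its input is affine in the two thermometers, and the sum of these units over $k$ is $T(q,a)$.

We start with $s=\theta_{n_q}(q)$, $e_1=\theta_{n_s}(a)$, $p_1=a+X_1$, $r_0=X_0$, and all other units zero. The configuration group then represents $\Phi^t(c)$ at time $2t$. No clock is needed, since its values at odd times never affect its values at even times. The groups have $n_q+2n_s+1$ and $3n_s+2$ units, so
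$$U_2\le n_q+5n_s+3.\tag{5}$$

### 3.2 Long delays

With more time, each entry of the look-up table can hold many instructions. Fix any integer $K\ge2$, and put
$$m=\lceil n/K^2\rceil,\qquad r=\lceil\log_K(2n)\rceil.$$
Number the instruction at address $z$ by $I(z)=2(n_sq'+b)+D<K^r$, and set $I(z)=0$ for $z\ge n$. For $i,j\in[K]$, define
$$T(i,j)=\sum_{k\in[m]}I\big(m(Ki+j)+k\big)\,K^{-r(k+1)}\in[0,1).$$

We need a routine for the integer part of a number $y\in[0,K^r)$ that is affine in the registers. One layer sets $(u,f)=(0,y/K^r)$. We then repeat $r$ times the layer
$$(u,f)\leftarrow\big(Ku+\lfloor Kf\rfloor,\ Kf-\lfloor Kf\rfloor\big),$$
of width $O(K)$. Each repetition multiplies $u+f$ by $K$, while $u$ remains an integer and $f$ remains in $[0,1)$. After these $r+1$ updates, $u=\lfloor y\rfloor$ and $f=y-\lfloor y\rfloor$.

The program starts from $\psi(c)$ alone, all other registers being zero. Values needed later are copied along.

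1. Four calls of the routine, on $n_q\psi_x$, $n_s\psi_y$, $n_sX_0$ and $n_sX_1$, give $q$, $a$, both tails and the leading digit of each tail.
2. Two calls give $\lfloor z/m\rfloor$ and its quotient by $K$. This yields $z=m(Ki+j)+l$ with $i,j\in[K]$ and $l\in[m]$.
3. One layer computes $\theta_K(i)$. The next sets $f=T(i,j)$ by (2), together with a counter $\kappa=rl$ and a flag $g=H(rl-1)$.
4. The following layer is repeated $rm$ times:
$$f\leftarrow f+g\big((K-1)f-\lfloor Kf\rfloor\big),\qquad\kappa\leftarrow R(\kappa-1),\qquad g\leftarrow H(\kappa-2).$$
The product with $g$ is a gating. The relation $g=\mathbf 1[\kappa\ge1]$ is preserved, so exactly $rl$ leading base-$K$ digits of $f$ are removed.
5. One call gives $\lfloor K^rf\rfloor=I(z)$. Two more, dividing by $2$ and then by $n_s$, give $D$, $b$ and $q'$.
6. For each value of $D$, the pair $\psi(\Phi(c))$ is now affine in the registers, by (1). A last layer gates and adds the two branches, and clears the other registers.

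There are $O(K)$ registers and $O(1)$ layers of width $O(K)$. The length is $9(r+1)+rm+3\le22rm$. Therefore
$$U_d=O(K)\qquad\text{whenever }d\ge22\,\lceil n/K^2\rceil\,\lceil\log_K(2n)\rceil.\tag{6}$$

Now let $0<\varepsilon<1$ and $2\le d\le n^{1-\varepsilon}$, and put $r_0=\lceil4/\varepsilon\rceil$. If $d<22r_0$, then (4) gives $U_d=O(\sqrt{r_0n/d})$. Otherwise take $m_0=\lfloor d/(22r_0)\rfloor$ and $K=\lceil\sqrt{n/m_0}\rceil$. Then $m\le m_0$. Also $K\ge n^{\varepsilon/2}>1$ and $2n\le n^2$, so $r\le r_0$. Thus (6) applies, and $K\le2\sqrt{44r_0n/d}$. In both cases,
$$U_d=O\Big(\sqrt{\frac n{\varepsilon d}}\Big)\qquad(2\le d\le n^{1-\varepsilon}).\tag{7}$$

### 3.3 Delay one

With one update per step, there is no time to form a row thermometer between two look-ups. We first build a tape mechanism that runs one step behind the finite control, and then give three controllers for it. Write $c_t=\Phi^t(c)$. In this subsection, $q_t$ and $a_t$ denote the state and scanned symbol of $c_t$, and again $K=\lceil\sqrt n\rceil$.

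#### 3.3.1 The tape

Let $\gamma=\lceil\sqrt{n_s/n_q}\rceil$, and split each symbol as $a=\gamma a^++a^-$ with $a^-\in[\gamma]$. Both parts are smaller than $\min(K,n_s)$. Splitting every digit of a tail in this way, while keeping the base $n_s$, gives $X=\gamma X^++X^-$ with $X^\pm\in[0,1)$.

At time $t$ the registers hold a *pending instruction* $(q_t,b^+,b^-,D)$, split tails $Y_0^\pm,Y_1^\pm$, and the four thermometers $\theta_K(n_sY_\sigma^\pm)$. The invariant is that executing this instruction on these tails, by (1), gives $c_t$. At time $0$ we take $D=1$, let $b$ be the symbol left of the head, let $Y_0$ be the tail to the left of that symbol, and let $Y_1$ start at the scanned cell. These values do not depend on $\delta$.

By gating, we may describe the update separately for each value of $D$. With $D$ fixed, the thermometers of $a_t^\pm=\lfloor n_sY_D^\pm\rfloor$ are among the registers. Hence $a_t^\pm$ and $a_t$ are affine in the registers, and so are the split tails of $c_t$, namely
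$$n_sY_D^\pm-a_t^\pm\qquad\text{and}\qquad(b^\pm+Y_{1-D}^\pm)/n_s.$$
A layer of width $O(K)$ stores these tails and their thermometers. It also stores $q_t$ and $a_t$ in two output registers, which are initially zero. Then $\psi(c_t)$ is linear in the registers at time $t+1$, so we take $\lambda=1$.

The invariant is preserved provided that a *controller*, in the same layer, computes the four components of the new pending instruction $\delta(q_t,a_t)$. It may use $q_t$, $a_t^\pm$ and $\theta_K(a_t^\pm)$, and it may maintain registers of its own.

#### 3.3.2 Two direct controllers

The first controller applies (2) with row $a_t^+$ and column $\gamma q_t+a_t^-$. The number of columns is $\gamma n_q\le\sqrt n+n_q$.

The second controller takes its row from the preceding step. Put $\zeta_0=n+q_0$ and $\zeta_{t+1}=n_sq_t+a_t$. For a given machine, $\zeta_t\in[2n]$ determines $q_t$. Let $L=\lceil\sqrt{n_q}\rceil$ and $J=\lceil2n/L\rceil$. The controller keeps $\zeta_t$ and $\theta_J(\zeta_t/L)$ as registers. Since $\zeta_{t+1}$ is affine in the registers at time $t$, updating them costs width $O(J)$. The instruction $\delta(q_t,a_t)$ is a function of the row $i=\lfloor\zeta_t/L\rfloor$ and the column $n_s(\zeta_t-Li)+a_t\in[n_sL]$, so (2) applies.

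The two controllers give, respectively,
$$U_1=O(\sqrt n+n_q),\qquad U_1=O(n_s\sqrt{n_q}).\tag{8}$$

#### 3.3.3 Shares

For the third controller we replace the row thermometer by a redundant representation. For large $J$, we construct a finite set $Z$, integers $\ell$ and $\mu>J$, and for each $i\in[J]$ a family of subsets of $Z$, called the *shares* of $i$. Every share has at most $\ell$ elements, and the following hold.

- **(S1)** For every $\alpha:[J]\to\mathbb Z$ there is $F:Z\to[\mu]$ such that $\sum_{y\in S}F(y)\equiv\alpha(i)\pmod\mu$ for every $i$ and every share $S$ of $i$.
- **(S2)** Any $J$ elements of $[J]$, with repetitions allowed, can be given pairwise disjoint shares.

Let $\nu=2+\lceil\sqrt{\log J}\rceil$ and $P=\lceil2\nu J^{1/(\nu-2)}\rceil$. Since $P\ge2^{\sqrt{\log J}}$, the prime number theorem provides $\nu$ distinct primes in $[P,2P]$ when $J$ is large. Let $\mu$ be their product, so $\mu\ge P^\nu>J$. Let $Z$ be the disjoint union of the spaces $\mathbb F_p^\nu$ over these primes $p$.

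The set $A_p=\{0,\dots,\lfloor(p-2)/\nu\rfloor\}$ has at least $(p-1)/\nu\ge J^{1/\nu}$ elements. We can therefore assign distinct points $i_p\in A_p^\nu$ to the indices $i\in[J]$. A share of $i$ is obtained by choosing, for each $p$, a line through $i_p$ in $\mathbb F_p^\nu$, deleting $i_p$ from it, and taking the union. Thus we may take
$$\ell=2P\nu=2^{O(\sqrt{\log J})},\qquad|Z|\le\nu(6\nu)^\nu J^{\nu/(\nu-2)}=J\cdot2^{O(\sqrt{\log J}\,\log\log J)}.$$

To prove (S1), interpolate on the grid $A_p^\nu$ to obtain a polynomial $f_p$ over $\mathbb F_p$, of total degree at most $p-2$, with
$$f_p(i_p)=-\alpha(i)(\mu/p)^{-1}\qquad(i\in[J]).$$
A univariate polynomial of degree at most $p-2$ sums to zero over $\mathbb F_p$. The sum of $f_p$ over a line punctured at $i_p$ is therefore $-f_p(i_p)$. For $y\in\mathbb F_p^\nu$ put $F(y)=(\mu/p)f_p(y)$, reading $f_p(y)$ as an integer in $[p]$. Modulo $p$, the part of a share in $\mathbb F_p^\nu$ contributes $\alpha(i)$, and the other parts contribute zero. The Chinese remainder theorem gives (S1).

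To prove (S2), choose the lines greedily for each $p$. There are at least $p^{\nu-1}\ge pJ$ lines through a given point, and they are pairwise disjoint once that point is removed. Earlier choices cover fewer than $pJ$ points, so some punctured line is still free.

#### 3.3.4 The general controller

By (8), we may assume that $n_q\ge n_s$ and that $n$ is large. Put $J=2K$ and $L=\lceil n_q/K\rceil$. Write $q_t=Li+k$ with $k\in[L]$, and set $j=n_sk+a_t$. Then $i<K$ and $j<n_sL\le2K$. The pair $(i,j)\in[J]^2$ determines the instruction, and hence the next values $i'$ and $k'$.

The controller stores $k$ and the indicator vector $\chi\in\{0,1\}^Z$ of some share of $i$. Initially it uses a fixed share for each $i$. Given $\alpha:[J]\to[J+1]$, take $F$ from (S1) and form the affine function
$$V=\sum_{y\in Z}F(y)\chi_y-j.$$
This integer lies strictly between $-\mu$ and $\ell\mu$. Since $\mu>J$, it is divisible by $\mu$ exactly when $\alpha(i)=j$. Therefore
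$$\mathbf 1[\alpha(i)=j]=\sum_{h\in[\ell]}\big(H(V-h\mu)-H(V-h\mu-1)\big).\tag{9}$$
We call (9) a *test*. It has width $2\ell$, and works whichever share of $i$ is stored.

The four instruction components and $k'$ have $O(\log n)$ binary digits in total. Each digit is a sum of $J$ tests, one for each column $j_0$. In that test, $\alpha(i)=j_0$ if the digit at $(i,j_0)$ is $1$, and $\alpha(i)=J$ otherwise.

It remains to update $\chi$. For each $i$, use (S2) to choose pairwise disjoint shares $S_{i,j}$ of the next rows $i'(i,j)$, for $j\in[J]$. For $y\in Z$, let $\alpha_y(i)$ be the unique $j$ with $y\in S_{i,j}$, or $J$ if there is none. The tests $\mathbf 1[\alpha_y(i)=j]$, for $y\in Z$, form the indicator vector of $S_{i,j}$, as required.

The controller has width $O(\ell(|Z|+J\log n))$. Consequently, for all $n_q$ and $n_s$,
$$U_1\le\sqrt n\cdot2^{O(\sqrt{\log n}\,\log\log n)}.\tag{10}$$

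### 3.4 Halting

Two halting conventions are considered in [1]. In the first, an observer stops the network when the read-out shows a halting pair $(q,a)$. This requires no change to our networks. In the second, a halting configuration is a fixed point of $\Phi$.

For the second convention, give each halting pair the instruction $(q,a,2)$, and add a third gated branch, for $D=2$, that leaves the configuration unchanged. In Sections 3.1.1 and 3.3, we look up the indicators of $D=0$ and $D=1$ separately, and the new branch returns a copy of the old registers. In Section 3.2, we use $I=3(n_sq'+b)+D$ with $K^r\ge3n$, and spend one more update on $\theta_3(D)$. Only the constants in the bounds change.

In Section 3.1.2, the additional look-up costs $n_s$ units. The third branch consists of the units $H(b-k-n_s\mathbf 1[D\ne2])$ for $1\le k<n_s$, which are added to the symbol thermometer, and the two units $R(X_\sigma-\mathbf 1[D\ne2])$, which are added to the tails. The count (5) becomes $n_q+7n_s+4$.

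### 3.5 Lower bound

We use Warren's theorem [13] in the form given by Goldberg and Jerrum [12]: if $s\ge v$, then $s$ real polynomials of degree at most $\Delta\ge1$ in $v$ variables take at most $(8e\Delta s/v)^v$ sign vectors in $\{-,0,+\}^s$. Padding the list if necessary, the number of sign vectors is at most $(22\Delta s)^v$ for every $s\ge1$.

Suppose that all $(2n)^n$ machines are simulated with $N$ units and delay $d$ under one code. We may assume $N,d\le n^2$, since otherwise (11) below is immediate. Fix the unit types and the offset $\lambda$, for which there are $2^{N+1}$ choices. The weights, biases and read-out then form a vector of $v=(N+1)(N+2)$ real parameters.

For each $(q,a)$, take the *probe* configuration with state $q$, scanned symbol $a$, the symbol $1$ immediately left of the head, and blanks elsewhere. The $2n$ possible instructions lead from it to $2n$ distinct configurations, because the new scanned symbol reveals the direction. Call their Gödel codes the *candidates*.

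The *record* of a parameter vector lists, for each of the $n$ probes:

- the signs of the inputs of all units during the first $d+\lambda$ updates;
- the signs of the $4n$ coordinate differences between $\pi(x(d+\lambda))$ and the candidates.

If the network simulates a machine, its record determines that machine's table. So, for some choice of types and offset, there are at least $(2n)^n/2^{N+1}$ records.

The initial vectors do not depend on the parameters. Once the signs at earlier updates are fixed, each unit outputs either a constant or its input. By induction, every quantity whose sign is recorded is then a polynomial in the parameters, of degree at most $d+2$. We count the records in two ways.

First, reveal them one update at a time. Each update multiplies the number of possibilities by at most $(22(d+2)nN)^v$, and the final comparisons multiply it by at most $(88(d+2)n^2)^v$. Taking logarithms gives
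$$n\log n=O(dN^2\log n).$$

Second, list in advance the polynomials that can occur. For a single probe they depend only on which inputs are nonnegative. The list for all probes therefore has at most
$$n\,2^{N(d+1)}\big(N(d+1)+4n\big)$$
members. Their signs determine the record, by induction on the updates. Hence
$$n\log n=O\big(N^2(Nd+\log n)\big).$$
If $Nd\ge\log n$, this gives $n\log n=O(dN^3)$. Otherwise $N<\log n$, so $n=O(\log^2n)$. Then $n$ is bounded, and the same conclusion holds. Combining the two counts,
$$d\,N^2\min(N,\log n)=\Omega(n\log n).\tag{11}$$

This remains true if each machine may renumber its states and symbols before it is encoded. Indeed $n_q!\,n_s!\le n^{n/2}$, so at least $n^{n/2}$ different tables must still be simulated.

### 3.6 The optimal size

Collecting (4)–(8), (10) and (11), and taking $K=2$ in (6) for the last part, we have proved the following.

**Theorem.** *There are absolute constants $c,C>0$ such that the following hold for all $n_q,n_s\ge2$, with $n=n_qn_s$.*

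1. *For every $d\ge1$, $\;U_d\ge c\sqrt{n/d}$.*
2. *For $0<\varepsilon<1$ and $2\le d\le n^{1-\varepsilon}$, $\;U_d\le C\sqrt{n/(\varepsilon d)}$. Moreover, $U_2\le n_q+5n_s+3$.*
3. *$U_1=n^{1/2+o(1)}$ as $n\to\infty$, and $U_1\le C\min(\sqrt n+n_q,\ n_s\sqrt{n_q})$. In particular, $U_1=\Theta(\sqrt n)$ if $n_s$ is bounded or $n_q=O(n_s)$.*
4. *At most $C$ units suffice for every delay $d\ge Cn\log n$. Conversely, simulating all machines with $N$ units requires delay at least $c\,n\log n/N^3$.*

*The upper bounds use rational weights, and the lower bounds allow arbitrary real weights.*

## 4 Discussion

At the speed of [1] and [3], the theorem replaces sizes of order $n_qn_s^2$ and $n_qn_s$ by the optimal order $\sqrt{n_qn_s}$. It also gives the price of further savings: over the range in part 2, dividing the size by $k$ requires multiplying the delay by order $k^2$.

The gain is already visible for small machines. Minsky's universal machine with 7 states and 4 symbols [15] takes 259 units in [1]. Section 3.1.2 simulates it with delay two and 30 units, or 39 with fixed-point halting. One unit should be added if the bias is counted, as it is in [1]. The machine of Neary and Woods with 6 states and 4 symbols [16] takes 29 Heaviside and ramp units at delay two, compared with 40 saturated-linear units at delay three in [3]. These counts concern step-by-step simulation at the stated delays. They are not records for universality alone [5].

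Two gaps remain. For delay one, when both $n_s$ and $n_q/n_s$ are unbounded, we have determined the exponent but do not know whether the factor $n^{o(1)}$ in (10) is necessary. For networks whose size $N$ is unbounded but $n^{o(1)}$, the bounds (6) and (11) determine the optimal delay only up to a factor $O(\min(N,\log n)/\log N)$.

## References

[1] G. S. Carmantini, P. beim Graben, M. Desroches and S. Rodrigues. Turing computation with recurrent artificial neural networks. arXiv:1511.01427, 2015.

[2] H. T. Siegelmann and E. D. Sontag. On the computational power of neural nets. *Journal of Computer and System Sciences* 50, 1995.

[3] S. Chung and H. Siegelmann. Turing completeness of bounded-precision recurrent neural networks. *NeurIPS*, 2021.

[4] A. Mali, A. Ororbia, D. Kifer and L. Giles. On the computational complexity and formal hierarchy of second order recurrent neural networks. arXiv:2309.14691, 2023.

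[5] P. Indyk. Optimal simulation of automata by neural nets. *STACS*, LNCS 900, 1995.

[6] O. Bournez, J. Cohen and A. Wurm. Iterated narrow networks: Turing completeness at width 4 on convex input spaces and the complexity of verification. arXiv:2611.02840, 2026.

[7] N. Alon, A. K. Dewdney and T. J. Ott. Efficient simulation of finite automata by neural nets. *Journal of the ACM* 38, 1991.

[8] B. G. Horne and D. R. Hush. Bounds on the complexity of recurrent neural network implementations of finite state machines. *NIPS*, 1993.

[9] C. Yun, S. Sra and A. Jadbabaie. Small ReLU networks are powerful memorizers: a tight analysis of memorization capacity. *NeurIPS*, 2019.

[10] P. L. Bartlett, V. Maiorov and R. Meir. Almost linear VC-dimension bounds for piecewise polynomial networks. *Neural Computation* 10, 1998.

[11] P. L. Bartlett, N. Harvey, C. Liaw and A. Mehrabian. Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks. *Journal of Machine Learning Research* 20, 2019.

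[12] P. W. Goldberg and M. R. Jerrum. Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. *Machine Learning* 18, 1995.

[13] H. E. Warren. Lower bounds for approximation by nonlinear manifolds. *Transactions of the American Mathematical Society* 133, 1968.

[14] Y. Ishai, E. Kushilevitz, R. Ostrovsky and A. Sahai. Batch codes and their applications. *STOC*, 2004.

[15] M. Minsky. Size and structure of universal Turing machines using tag systems. *Proceedings of Symposia in Pure Mathematics* 5, 1962.

[16] T. Neary and D. Woods. Four small universal Turing machines. *Fundamenta Informaticae* 91, 2009.

[17] C. Moore. Unpredictability and undecidability in dynamical systems. *Physical Review Letters* 64, 1990.
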